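# How Many Runs Does Bias Removal by Data Selection Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The omitted variable bias in a least squares estimate of r impulse response parameters can be reduced by keeping only a well chosen subset of n recorded runs of length T. We determine how far this reduction goes. For conditionally Gaussian inputs whose correlations average to zero across runs, the least bias is $2^{-(1+o(1))n/d}$, where $d=r(T-r)$, as soon as $n\gg d\log T$. For random binary inputs and r = 1, the bias becomes exactly zero at a sharp threshold of $T\log_2T$ runs. If all runs share an autoregressive coefficient ψ ≠ 0, the bias cannot be made small until there are about $(1+\psi^2)^{T/2}$ runs. These results follow from a sharp threshold theorem for subset sums of random vectors, which is uniform in the dimension and allows dependent coordinates.**

***Index Terms*—System Identification, Omitted Variable Bias, Random Subset Sum, Complementary Sequences**

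## I. Introduction

A linear system has infinitely many impulse response parameters, and a regression estimates only the first few. The rest leak into the estimate through the empirical correlations of the input. An engineer who cannot design new experiments may still choose which recorded runs to use, and correlations from different runs can cancel.

Jones, Dahleh and Hosoi [1] turned this observation into an algorithm that regresses on the subset of runs with the smallest bias matrix. They show that it does at least as well as pooling all runs, and they give sufficient conditions for consistency. In their simulations, with runs of length two, it succeeds even when every run has the same correlation. We ask how small the selected bias actually is, and how many runs are needed as the runs become long.

The answer has three parts. When correlations average to zero, every $r(T-r)$ additional runs halve the bias, to first order. With binary inputs the bias vanishes exactly beyond a sharp threshold. A correlation common to all runs can also be removed, but only with exponentially many runs.

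Finite sample results for multiple trajectories [2], [3] analyze regression on all of the data, and recent closed loop results use an injected instrument [4]. Selection leads instead to a random subset sum problem, which is well understood in dimension one [5], [6].

In dimension d, the sharp results we know concern signed sums near zero. Costello [7] treats fixed d, and Turner, Meka and Rigollet [8] treat independent Gaussian entries for $d=o(n)$. For independent Bernoulli or Poisson entries, Altschuler and Niles-Weed [9] reach the parity limit once $n\ge Cd\log d$. Fourier methods allow more general distributions when n is a larger polynomial in d [10], [11]. For subset sums of standard Gaussian vectors, Becchetti et al. [12] approximate every target in $[-1,1]^d$ to accuracy ε using
$$n=O\big(d^3\log(1/\varepsilon)\log(d/\varepsilon)\big).$$
Our Theorem IV.3 replaces this by $(1+o(1))\,d\log_2(\sqrt d/\varepsilon)$. It also covers lattice distributions and dependent coordinates, both of which our application needs.

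The proof starts with a collision count, as in Erdős and Rényi [13], and Fourier analysis, as in [10], [11]. Those tools show that the density of subset sums is nearly band limited. The new step is that a small additional batch of vectors cannot have all of its subset sums in the zero set of such a function.

Section II fixes notation and Section III formulates the problem. Section IV proves the subset sum theorem and its three consequences, and Section V concludes.

## II. Notation and Preliminaries

Each run starts from rest and satisfies
$$y_{t+1}=\sum_{j=0}^{t}G_ju_{t-j}+e_{t+1},\qquad 0\le t<T.$$
Thus $Y=UG+E$ with $U_{tj}=u_{t-j}$, where $u_s=0$ for $s<0$. Fix $1\le r<T$. Let $U_r$ be the first r columns of U and $Z_r$ the others, and put
$$L=T-r+1,\qquad \rho_j=\sum_{s=0}^{L-1-j}u_su_{s+j}\quad(1\le j<L).$$

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(R)$ for the centered ball of radius R. The distance from a real number x to the nearest integer is $\langle x\rangle$. Fourier transforms are $\hat\nu(\theta)=\int e^{i\theta\cdot y}d\nu(y)$. The vector ζ is standard Gaussian in $\mathbb R^d$, so that $P(|\zeta|^2>t)\le2^{d/2}e^{-t/4}$. Positive constants c and C may change from line to line.

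Two published inequalities are used for binary inputs.

- **Kleitman [14].** If k vectors have norm greater than R, their sum with independent uniform signs lies in any given ball of radius R with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}$.
- **Hoffmann-Jørgensen [15].** A sum W of independent symmetric real variables bounded by a satisfies $P(|W|>2t+a)\le4P(|W|>t)^2$.

## III. Motivation and Problem Formulation

Consider n independent, identically distributed runs. For a nonempty $S\subseteq[n]$, let
$$\Gamma_S=\sum_{k\in S}U_{k,r}^\top U_{k,r},\qquad M_S=\sum_{k\in S}U_{k,r}^\top Z_{k,r}.$$
Least squares on S has the omitted variable bias $\Gamma_S^{-1}M_S(G_r,\dots,G_{T-1})^\top$. Algorithm 1 of [1] selects a set attaining
$$\beta_n=\min_{S\ne\emptyset}\|\Gamma_S^{-1}M_S\|,$$
where sets with singular $\Gamma_S$ are excluded. Our problem is to determine $\beta_n$.

If the inputs are independent of the noise, the omitted variable term is the entire conditional bias. Under output feedback, selection can also affect the noise term, and we make no claim about that term.

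Index the matrix $M=U_r^\top Z_r$ of one run by $0\le i<r\le j<T$, and set $M_{i,T}=0$. Direct multiplication gives
$$M_{r-1,r-1+j}=\rho_j,\qquad M_{ij}-M_{i+1,j+1}=u_{T-1-i}u_{T-1-j}\quad(i\le r-2).\tag{1}$$
Hence M is an invertible linear image of
$$X=\Big(\big(\rho_j/\sqrt{L-j}\big)_{1\le j<L},\ (u_su_t)_{0\le s\le L-2,\ L\le t<T}\Big)\in\mathbb R^{r(T-r)}.$$
Writing $X_S=\sum_{k\in S}X_k$, we obtain from (1) that
$$T^{-1}|X_S|\le\|M_S\|\le T^2|X_S|.\tag{2}$$
We must therefore find the shortest nonempty subset sum of the $X_k$.

## IV. Limits of Bias Reduction

We first explain why the usual approach to signed sums does not apply.

**Example IV.1.** *Let the $X_k$ be standard Gaussian in $\mathbb R^d$. Two typical subsets have about n/2 elements each and share about n/4, so their sums have correlation 1/2. Their joint density at the origin then exceeds the product of the marginal densities by a factor $(4/3)^{d/2}$. A direct second moment argument loses this factor and gives only an exponentially small probability of success.*

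### A. Subset Sums in High Dimension

Fix $0<b\le1$ and let V be the volume of $B(b)\subset\mathbb R^d$. For a probability measure ν, define its low frequency part
$$F_\nu(z)=\frac1V\int_{B(b)}\hat\nu(\theta)e^{-i\theta\cdot z}\,d\theta,\qquad z\in\mathbb C^d.$$
This function is entire, and $|F_\nu(z)|\le e^{|\operatorname{Im}z|}$. The next lemma says that it cannot be negligible on the support of a measure whose Fourier transform is small on an annulus.

**Lemma IV.2.** *Let $R\ge d$, and let μ and ν be probability measures under which $|y|^2$ has mean at most $R^2$. Put $\gamma=V^{-1}\int_{b<|\theta|\le3b}|\hat\mu|$. There is C = C(b) such that, for every $x\in B(R)$,*
$$\int|F_\nu(x-y)|\,d\mu(y)\ge e^{-CR}-\gamma .$$

*Proof.* Let $g(z)=F_\nu(x-z)$. We bound the product $gF_\mu$ from below and from above.

*Step 1: each factor is large somewhere.* With $\tau=12R/b^2$,
$$\mathbb EF_\nu(\sqrt\tau\zeta)=\frac{(2\pi/\tau)^{d/2}}{V}\,\mathbb E\big[\hat\nu(\zeta/\sqrt\tau);\ |\zeta|^2\le12R\big].$$
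Without the restriction, the expectation on the right is $\int e^{-|y|^2/2\tau}d\nu\ge e^{-R/24}$, by Jensen's inequality. The restriction changes it by at most $e^{-2R}$. Since $V\le(2\pi eb^2/d)^{d/2}$, the prefactor is at least $(d/(12eR))^{d/2}$. Hence $|\mathbb EF_\nu(\sqrt\tau\zeta)|\ge e^{-C_1R}$.

Choose $C_2$ so that $P(\sqrt\tau|\zeta|>C_2R)\le\frac12e^{-C_1R}$. As $|F_\nu|\le1$ on $\mathbb R^d$, some point of $B(C_2R)$ has $|F_\nu|\ge\frac12e^{-C_1R}$. The same holds for μ. Thus, with s = CR, there are real points $y_1,y_2$ such that
$$|y_1-y_2|\le s,\qquad |g(y_1)|\ge e^{-s},\qquad |F_\mu(y_2)|\ge e^{-s}.$$

*Step 2: the product is large somewhere.* Put $z(t)=y_1+t(y_2-y_1)$ for complex $|t|\le2$. The functions $\log|g(z(t))|-2s$ and $\log|F_\mu(z(t))|-2s$ are subharmonic and nonpositive. They are at least −3s at t = 0 and t = 1, respectively.

The Poisson kernel of this disc at t = 1 is at least 1/3. The two means over $|t|=2$ are therefore at least −3s and −9s. So some z with $|\operatorname{Im}z|\le2s$ satisfies
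$$|g(z)F_\mu(z)|\ge e^{-8s}.\tag{3}$$

*Step 3: the upper bound.* Let $I=\int|g|\,d\mu$ and $h(\theta)=\hat\nu(\theta)e^{-i\theta\cdot x}$. For every $\xi\in\mathbb R^d$,
$$\Big|\frac1V\int_{B(b)}h(\theta)\hat\mu(\theta+\xi)\,d\theta\Big|=\Big|\int g(y)e^{i\xi\cdot y}d\mu(y)\Big|\le I.$$
Let $k(\xi)$ be the normalized integral on the left, restricted to $|\theta+\xi|\le b$. It vanishes for $|\xi|>2b$. For $|\xi|\le2b$, the restriction removes only frequencies in the annulus, so $|k(\xi)|\le I+\gamma$. Consequently
$$|g(z)F_\mu(z)|=\Big|\frac1V\int k(\xi)e^{-i\xi\cdot z}d\xi\Big|\le2^d(I+\gamma)e^{2|\operatorname{Im}z|}.$$
Comparison with (3) gives $I+\gamma\ge2^{-d}e^{-12s}$. □

To treat continuous and discrete inputs together, let $\mathbb H$ be either $\mathbb R^d$ or a full rank lattice.

- If $\mathbb H=\mathbb R^d$, then vol is Lebesgue measure and $\mathcal V=\mathbb R^d$.
- If $\mathbb H$ is a lattice, then vol gives each point a mass equal to the covolume. The set $\mathcal V$ is the Voronoi cell at zero of the dual lattice $\{\theta:\theta\cdot\mathbb H\subseteq2\pi\mathbb Z\}$.

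In both cases $\int_{\mathbb H}|f|^2=(2\pi)^{-d}\int_{\mathcal V}|\hat f|^2$.

Let $X_1,X_2,\dots$ be independent copies of any $\mathbb H$-valued vector X, with characteristic function φ. Assume the following for some $\kappa\ge1$ and some integer $m\ge d$.

- **(A1)** $\mathbb EX=0$, $\mathbb E|X|^2\le\kappa d$, and every point of $\mathbb R^d$ is within κd of $\mathbb H$.
- **(A2)** $B(1/\kappa)\subseteq\mathcal V$, and $1-\operatorname{Re}\phi(\theta)\ge\kappa^{-1}\min(1,|\theta|^2)$ on $\mathcal V$.
- **(A3)** $(2\pi)^{-d}\int_{\mathcal V}|\phi|^m\le e^md^{-d/2}$.

**Theorem IV.3.** *Let $\Omega=-\Omega\subseteq\mathbb H\cap B(d)$ have volume $d^{d/2}2^{-N}$, with $N\ge0$. Put $\ell=m+\sqrt{mN}$.*

*(i) For each $x\in\mathbb H$, the probability that $X_S\in x+\Omega$ for some $S\subseteq[n]$ with $|S|\ge m$ is at most $e^m2^{n-N}$.*

*(ii) For each δ > 0 there is $A=A(\kappa,\delta)$ with the following property. If $n\ge N+A\ell$, then with probability at least 1 − δ, every $x\in\mathbb H\cap B(\ell)$ lies in $X_S+\Omega+\Omega$ for some $S\subseteq[n]$ containing m consecutive indices.*

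*Proof.* By (A3) and Fourier inversion, a sum of at least m copies of X has density at most $e^md^{-d/2}$. A union bound proves (i).

For (ii), let A be large and put $b=1/(3\kappa)$ and $R=A^{3/4}\ell$. Constants c and C depend only on κ. We use three independent batches, containing $N+O(A\ell)$ vectors in total. Each exceptional probability below tends to zero as $A\to\infty$, uniformly in the remaining parameters. Renaming A then gives the statement.

*Step 1: the first batch has a nearly band limited density.* Let $n_0=\lceil N\rceil$ and $n_1=n_0+\lceil A\ell\rceil$. Let ω be the uniform density on Ω, and set
$$f(x)=2^{-n_1}\sum_{S\subseteq[n_1]}\omega(x-X_S).$$
With $\chi=(1+\operatorname{Re}\phi)/2$, independence gives $\mathbb E|\hat f|^2=|\hat\omega|^2\chi^{n_1}$. By the binomial theorem,
$$\chi^{n_0}\le2^{-n_0}\sum_{k<m}\binom{n_0}{k}+|\phi|^m\le2^{-N}e^{C\ell}+|\phi|^m.$$
Plancherel's identity for ω and (A3) yield
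$$(2\pi)^{-d}\int_{\mathcal V}|\hat\omega|^2\chi^{n_0}\le e^{C\ell}d^{-d/2}.$$
By (A2), $\chi\le e^{-c}$ on $\mathcal V\setminus B(b)$. Markov's inequality therefore gives, outside an exceptional event,
$$(2\pi)^{-d}\int_{\mathcal V\setminus B(b)}|\hat f|^2\le e^{-cA\ell}d^{-d/2}.$$
Let ν be the measure with density f. The left side equals $\int_{\mathbb H}|f-\lambda F_\nu|^2$, where $\lambda=V/(2\pi)^d\ge e^{-Cd}d^{-d/2}$. Hence
$$\int_{\{f=0\}}|F_\nu|^2\le d^{d/2}e^{-cA\ell}.\tag{4}$$

*Step 2: the second batch covers almost every target.* Take $\lceil A\ell\rceil$ new vectors, and let μ be the law of the sum of a uniformly chosen subset of them. On $b<|\theta|\le3b$ we have $\mathbb E|\hat\mu|\le\chi^{A\ell/2}$. So, outside an exceptional event, the number γ in Lemma IV.2 is at most $e^{-cA\ell}$.

By (A1) and $dN\le\ell^2$, the second moments of μ and ν have expectation at most $CA\ell^2$. Both are thus at most $R^2$, except with probability $CA^{-1/2}$.

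Let D be the set of $x\in\mathbb H\cap B(R)$ lying in no $X_S+\Omega$ with S drawn from the first two batches. If $x\in D$, then $f(x-y)=0$ throughout the support of μ. Since $R\ll A\ell$, Lemma IV.2 and the Cauchy–Schwarz inequality give
$$\int|F_\nu(x-y)|^2\,\mathbf 1_{\{f(x-y)=0\}}\,d\mu(y)\ge e^{-CR}.$$
Integrating over $x\in D$ and using (4), we obtain
$$\operatorname{vol}D\le d^{d/2}e^{-cA\ell}.\tag{5}$$

*Step 3: the third batch covers the rest.* Let $q=\lceil1+N/\ell\rceil$. Take 2q blocks of m consecutive new vectors, at most 6ℓ vectors in all, with block sums $W_1,\dots,W_{2q}$. Since $\mathbb E|W_i|^2\le\kappa\ell^2$, at least q of these sums lie in $B(R/2)$ outside an exceptional event.

Let D′ be the set of $x\in\mathbb H\cap B(2\ell)$ such that $x-W_i\in D$ for at least q indices i. Condition on the first two batches. By (5) and the density bound, each x belongs to D′ with probability at most
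$$4^q\big(e^md^{-d/2}\operatorname{vol}D\big)^q\le e^{-cA(N+\ell)}.$$
By (A1), $\operatorname{vol}(\mathbb H\cap B(2\ell))$ is at most the Lebesgue volume of $B(2\ell+\kappa d)$, which is at most $d^{d/2}e^{C\ell}$. Hence $\operatorname{vol}D'<\operatorname{vol}\Omega$ outside an exceptional event.

Now let $x\in\mathbb H\cap B(\ell)$, and choose $x'\in(x+\Omega)\setminus D'$. Some $W_i\in B(R/2)$ has $x'-W_i\notin D$. This point lies in $B(R)$, so it is covered by the first two batches. Adding block i gives the required set S. □

For standard Gaussian vectors we may take m = d and $\Omega=[-\varepsilon/2,\varepsilon/2]^d$. Then $N=d\log_2(\sqrt d/\varepsilon)$, which gives the bound in Section I as $\sqrt d/\varepsilon\to\infty$.

### B. Correlations That Average to Zero

Suppose each run first draws a covariance matrix Σ, for instance by drawing a linear controller, and then has input $u\sim\mathcal N(0,\Sigma)$. As in [1, Lemma IV.5], we assume that the correlations have mean zero across runs.

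**Theorem IV.4.** *Suppose that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ almost surely and $\mathbb E[U_r^\top Z_r]=0$. For all $1\le r<T$ and $n\ge d=r(T-r)$, with probability at least 1 − δ,*
$$\Big|\log_2\frac1{\beta_n}-\frac nd\Big|\le C(\kappa,\delta)\Big(\sqrt{\frac nd}+\log T\Big).$$

*Proof.* We first check the assumptions. For the vector X of Section III, $\theta\cdot X=u^\top Ku$ with K symmetric and $\|K\|_F^2=|\theta|^2/2$. Given Σ, its characteristic function has modulus $\prod_i(1+4\lambda_i^2)^{-1/4}$, where $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}$. Therefore
$$|\phi(\theta)|\le(1+2|\theta|^2/\kappa^2)^{-1/4}.\tag{6}$$
This gives (A2). It gives (A3) with m a sufficiently large constant multiple of d, because $\int(1+c|\theta|^2)^{-d}d\theta\le C^dd^{-d/2}$.

Given Σ, each coordinate of X has variance at most $\kappa^2$, and the mean has norm at most $\|\Sigma\|_F\le\kappa\sqrt T$. Since $T\le2d$, (A1) holds as well, after enlarging κ.

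Each assertion below holds with probability at least 1 − δ/5.

*Gram matrices.* By Markov's inequality, $\|\Gamma_S\|\le r\sum_{k\le n}|u^{(k)}|^2\le(nT)^C$ for all S.

For a lower bound, stack the last rows of $U_r$ from r consecutive runs into a square matrix. Conditionally on the covariances and the other rows, the distance from one row to the span of the others is the absolute value of a Gaussian with variance at least 1/κ. The least singular value is at least $r^{-1/2}$ times the least such distance. A union bound over at most nr distances gives $\Gamma_S\succeq(nT)^{-C}I$ whenever S contains r consecutive indices.

*Upper bound on $\beta_n$.* Put $N=n-C(d+\sqrt{dn})$. If $N\ge0$, apply Theorem IV.3(ii) at x = 0, with Ω the cube of side $\sqrt d\,2^{-N/d}$. It gives a set containing $m\ge r$ consecutive indices with $|X_S|\le d\,2^{-N/d}$. If N < 0, then n = O(d), and S = [n] has $|X_S|=O(d)$ by (A1). In both cases (2) gives the required bound.

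*Lower bound on $\beta_n$.* Theorem IV.3(i), with a cube and $N=n+Cd$, gives $|X_S|\ge c\,2^{-n/d}$ for all $|S|\ge m$.

For $|S|=k<m$, put $p=kd/(2m)\le\min(k,d)/2$. By (6),
$$P(|X_S|\le\varepsilon)\le2\,\mathbb Ee^{-|X_S|^2/2\varepsilon^2}\le2\,\mathbb E|\phi(\zeta/\varepsilon)|^k\le2\,\mathbb E(C\varepsilon/|\zeta|)^p\le2(C\varepsilon)^p.$$
There are at most $n^k$ such sets, and $p\ge ck$. So all of them have $|X_S|\ge(nT)^{-C}$. We conclude using (2) and $\log(nT)\le C(\log T+\sqrt{n/d})$. □

Only $2^{n+1}e^{-2\varepsilon^2n}$ subsets have size differing from n/2 by εn or more. Repeating the lower bound for these subsets shows that, when $n/(d\log T)\to\infty$, the fraction of runs retained tends to 1/2 in probability.

### C. A Correlation Shared by All Runs

The simulations in [1] use $u_1=u_0/2+v$ in every run. We extend this model to long runs.

**Theorem IV.5.** *Fix r, ψ ≠ 0 and ε > 0. Let $u_t=\psi u_{t-1}+v_t$, where $u_{-1}=0$ and the $v_t$ are independent standard Gaussians. There is c > 0 such that, with probability tending to one as $T\to\infty$:*

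*(i) if $n\le e^{-\varepsilon T}(1+\psi^2)^{T/2}$, then $\beta_n\ge c$;*

*(ii) if $n\ge e^{\varepsilon T}(1+\psi^2)^{T/2}$, then $\beta_n\le\exp(-e^{cT})$.*

The exponent is the known large deviation rate at zero for the lag one sample correlation [16]. The theorem shows that cancelling the entire bias matrix has the same exponential cost.

*Proof.* (i) If $\|\Gamma_S^{-1}M_S\|\le c$, then (1) gives $|\sum_S\rho_1|\le cr\sum_S|u|^2$. Hence some run satisfies $2\psi\rho_1\le a|u|^2$, where $a=2cr|\psi|$. Now
$$|v|^2+2\psi\rho_1=(1+\psi^2)\sum_{t\le L-2}u_t^2+Q(u_{L-1},\dots,u_{T-1}),$$
where Q is a positive definite form in r variables that does not depend on T. The map from v to u has determinant one. For small a, Gaussian integration gives
$$P(2\psi\rho_1\le a|u|^2)\le\mathbb Ee^{a|u|^2/2-\psi\rho_1}\le C(1+\psi^2-a)^{-T/2}.$$
Choose c small and take a union bound over the runs.

(ii) Let p be the density of u and $p_0$ the density of $\mathcal N(0,I/(1+\psi^2))$. Then
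$$p/p_0\ge(1+\psi^2)^{-T/2}\exp\Big(\psi\sum_tu_tu_{t-1}\Big).$$
On the event $\mathcal E=\{\psi\sum_tu_tu_{t-1}\ge-\varepsilon T/2\}$, this ratio is at least $\lambda=(1+\psi^2)^{-T/2}e^{-\varepsilon T/2}$. Under $p_0$, a Chernoff bound shows that $\mathcal E$ fails with probability at most $e^{-c_1T}$.

Independently mark each run in $\mathcal E$ with probability $\lambda p_0/p$. The marked runs are independent with law $p_0$ conditioned on $\mathcal E$. Fix $0<c_2<\min(c_1,\varepsilon/2)$. With probability tending to one, at least $n'=\lfloor e^{c_2T}\rfloor$ runs are marked. The joint law of n′ marked runs is within o(1) of $p_0^{\otimes n'}$ in total variation. Apply Theorem IV.4 to these runs. □

### D. Bias Elimination with Binary Inputs

Now let $u_0,\dots,u_{L-1}$ be independent uniform signs, followed by r − 1 zeros. For r = 1 this is an ordinary random binary input. By (1), $M_S=0$ exactly when $\sum_S\rho_j=0$ for every j. In other words, the selected sequences must form a Golay complementary set [17]. Such sets are usually built algebraically [18], [19], whereas here one has to occur by chance.

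Put d = L − 1, $\rho=(\rho_1,\dots,\rho_d)$, and $\Phi(\alpha)=\mathbb Ee^{2\pi i\alpha\cdot\rho}$.

**Lemma IV.6.**

*(i) For an absolute constant c > 0,*
$$1-|\Phi(\alpha)|\ge c\min\Big(1,\sum_j(L-j)\langle4\alpha_j\rangle^2\Big).$$

*(ii) For fixed $0<\delta<1$, the set $\{\alpha\in[0,1)^d:|\Phi(\alpha)|\ge\delta\}$ has measure at most $L^{-(1-o(1))L}$.*

*Proof.* We use Weyl differencing. Partition the times into sets I and J. Let x and x′ be copies of $(u_s)_{s\in I}$ that are conditionally independent and identically distributed given some information independent of $(u_t)_{t\in J}$. Put $g=(x-x')/2$. Apply Cauchy–Schwarz, average over the signs in J, and use $|\cos\pi y|\le e^{-2\langle y\rangle^2}$. This gives
$$|\Phi(\alpha)|^2\le\mathbb E\exp\Big(-2\sum_{t\in J}\langle Y_t\rangle^2\Big),\qquad Y_t=\sum_{s\in I}4\alpha_{|t-s|}g_s.\tag{7}$$

(i) Give the pair $\{s,t\}$ weight $\langle4\alpha_{|t-s|}\rangle^2$, and choose a partition that cuts at least half of the total weight. Take x and x′ independent, and put $a_t=\min(1,\sum_{s\in I}\langle4\alpha_{|t-s|}\rangle^2)$.

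Since $\mathbb E\cos2\pi Y_t=\prod_s\cos^2(4\pi\alpha_{|t-s|})$, we have $\mathbb E\langle Y_t\rangle^2\ge ca_t$. Reducing the coefficients modulo one and applying Khintchine's inequality gives $\mathbb E\langle Y_t\rangle^4\le Ca_t^2$. By the Minkowski and Paley–Zygmund inequalities, $\sum_t\langle Y_t\rangle^2\ge c\sum_ta_t$ with probability at least c. Now (7) proves (i).

(ii) Suppose $|\Phi(\alpha)|\ge\delta$, and fix w with $2^{-w}\le\delta^2/2$. Apply (7) with $I=\{0,\dots,w-1\}$ and independent x, x′. Since $P(g=0)=2^{-w}$, there are distinct sign patterns $x^+,x^-$ with the following property. If $g^0=(x^+-x^-)/2$ and $\eta_t\in[-\frac12,\frac12]$ is congruent to $\sum_s4\alpha_{t-s}g^0_s$ modulo one, then
$$\sum_{w\le t<L}\eta_t^2\le s_0:=\tfrac12\log(2/\delta^2).$$
Fix $0<\varepsilon<1/2$. We claim that, for large L,
$$\sum_{\varepsilon L\le t\le(1-\varepsilon)L}\eta_t^2\le C(\delta,\varepsilon)/L.\tag{8}$$

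Let I consist of the first $q=\lfloor\varepsilon L/w\rfloor$ windows of length w, and let $p\le2^{-w}$. Independently hide each window showing $x^+$ or $x^-$ with probability $2^wp$. Condition on which windows are hidden and on the contents of all the others. In (7), $Y_t$ is then congruent modulo one to
$$W_t=\sum_{i=0}^{q-1}\sigma_i\eta_{t-iw},\qquad qw\le t<L.$$
Here the $\sigma_i\in\{0,\pm1\}$ are independent and symmetric, with $P(\sigma_i\ne0)=p$. Write $W=\sum_i\sigma_i\eta^{(i)}$. Each $|\eta^{(i)}|^2$ lies between the left side of (8) and $s_0$. Put $K=p\sum_i|\eta^{(i)}|^2$, and fix H with $e^{-2H/9}\le\delta^2/4$.

First, $P(|W|^2\le H)\to0$ uniformly as $K\to\infty$. Indeed, let $v_0=\max(s_0,4H)$, and form at least $K/(2v_0)-1$ disjoint groups of summands, each with total variance $v\in[v_0,2v_0]$. The norm of a group sum has fourth moment at most $3v^2+s_0v\le4v^2$. By Paley–Zygmund, its square exceeds H with probability at least 1/16. The group sums are independent and symmetric, so Kleitman's inequality proves the assertion. Fix $K_0=K_0(\delta)$ such that $P(|W|^2\le H)\le\delta^2/4$ when $K=K_0$.

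Second, each $W_t$ has variance at most $ps_0$, and these variances sum to K. The inequalities of Hoffmann-Jørgensen and Chebyshev give
$$P\big(\max_t|W_t|>3/4\big)\le4\sum_t(64\operatorname{Var}W_t)^2\le2^{14}Kps_0.$$
Fix $p_0\le2^{-w}$ with $2^{14}K_0p_0s_0\le\delta^2/4$.

If the left side of (8) exceeded $K_0/(qp_0)$, we could choose $p\le p_0$ with $K=K_0$. Since $\langle y\rangle\ge|y|/3$ for $|y|\le3/4$, inequality (7) would give $|\Phi(\alpha)|^2\le3\delta^2/4$. This contradiction proves (8).

For each of the fewer than $3^w$ choices of $g^0$, the map from α to the $\eta_t$ in (8) is given, modulo one, by an integer matrix of full row rank. It therefore sends uniform measure to uniform measure on a torus of dimension $(1-2\varepsilon)L+O(1)$. The ball (8) has volume at most $L^{-(1-2\varepsilon)L}e^{O(L)}$. Since ε is arbitrary, (ii) follows. □

**Theorem IV.7.** *For the binary inputs above and every ε > 0, uniformly in r as $L\to\infty$,*
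$$P(\beta_n=0)\to\begin{cases}0,& n\le(1-\varepsilon)L\log_2L,\\ 1,& n\ge(1+\varepsilon)L\log_2L.\end{cases}$$
*Equivalently, $L\log_2L$ is the sharp threshold for a random collection of binary sequences of length L to contain a Golay complementary set.*

*Proof.* Every $\Gamma_S$ is invertible because $u_0\ne0$. Let $X=(\rho_j/\sqrt{L-j})_j$, which has mean zero and identity covariance.

Let $\mathbb H_0\subseteq\mathbb Z^d$ be the group generated by the values of ρ, and let $\mathbb H$ be the corresponding group for X. A mixed difference in $u_0$ and $u_j$ shows that $4\mathbb Z^d\subseteq\mathbb H_0$. This gives (A1) and $B(\pi/4)\subseteq\mathcal V$. For $\Omega=\{0\}$ it also gives
$$\operatorname{vol}\Omega=(d!)^{-1/2}e^{O(L)},\qquad N=L\log_2L+O(L).$$

To check (A2), let $a=1-\operatorname{Re}\Phi(\alpha)$ be smaller than a suitable absolute constant. Lemma IV.6(i) gives $\alpha^0\in\frac14\mathbb Z^d$ with $\sum_j(L-j)(\alpha_j-\alpha_j^0)^2\le Ca$. Hence $\mathbb E\langle\alpha^0\cdot\rho\rangle^2\le Ca$.

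Modulo one, $\alpha^0\cdot\rho$ is a multilinear polynomial of degree at most two in the input bits, with values in $\frac14\mathbb Z/\mathbb Z$. If it is not identically zero, it is nonzero on at least a quarter of all inputs. To see this, take differences in the variables of a monomial of maximal degree. We would then have $Ca\ge1/64$, which is false for small a. Thus $\alpha^0\cdot\mathbb H_0\subseteq\mathbb Z$, and (A2) holds with an absolute constant κ.

Fix a small $\varepsilon'>0$ and let $m=\lceil\varepsilon'L\log L\rceil$. Lemma IV.6(ii), with $\delta=e^{-1/\varepsilon'}$, gives
$$\int_{[0,1)^d}|\Phi|^m\le L^{-L}+L^{-(1-o(1))L}.$$
The left side of (A3) is this integral divided by vol Ω, so (A3) holds for large L. Moreover, $\ell\le C\sqrt{\varepsilon'}L\log L$. The constant A in Theorem IV.3(ii) does not depend on ε′, so taking ε′ small proves the second limit.

For the first limit, Theorem IV.3(i) excludes sets with $|S|\ge m$ when ε′ is small. For $|S|=k<m$, condition on the first $\lfloor L/2\rfloor$ inputs of each run, and reveal the others backwards. When $u_{L-1-i}$ is revealed, it contributes a fresh sum of k uniform signs, $\sum_Su_0u_{L-1-i}$, to lag $L-1-i$. For $i<\lfloor L/2\rfloor$, every other term at that lag is already known. Therefore
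$$P(X_S=0)\le\min(1/2,k^{-1/2})^{\lfloor L/2\rfloor}.$$
There are $e^{o(L)}$ sets with $k\le\sqrt L$, each of probability at most $2^{-\lfloor L/2\rfloor}$. For small ε′ there are at most $L^{L/10}$ sets with $\sqrt L<k<m$, each of probability at most $L^{1-L/8}$. A union bound completes the proof. □

## V. Conclusion

We have determined the first order behavior of bias reduction by data selection in three input models. When correlations average to zero, each run supplies one bit of precision, shared among the $r(T-r)$ entries of the bias matrix. With binary inputs, exact cancellation begins at the point predicted by counting. A common correlation makes the method exponentially expensive in the run length, so its success on very short runs does not carry over to long ones.

These results describe the exact minimizer. We have not given an efficient way to find it, and the bias attainable in polynomial time remains open. So does the width of the transition in Theorem IV.7.
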